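\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\tilde D}
\newcommand{\on}{^{\otimes n}}

\title{Comparison and Tensorization of Projected Divergences via Conditioning on Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected divergence $\tilde\chi^q(\nu|\mu)$, used by Le Gouic and Tournus to characterize convex Poincar\'e inequalities, is the least $\chi^q$ divergence from $\mu$ of a measure dominated by $\nu$ in convex order. We ask how it depends on $q$.
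For log-concave $\mu$, we prove sharp dimension-free reverse H\"older inequalities between the projected R\'enyi divergences of any two orders in $(1,\infty]$, and between the orders $1$ and $\infty$. In particular, if $\chi^2(\nu|\mu)$ is finite, then $\nu$ dominates the conditioning of $\mu$ on a convex set of measure at least $\frac2e(1+\chi^2(\nu|\mu))^{-1}$.
Similarly, every density on $\R^d$ with a first moment and entropy $h$ dominates the uniform law on a convex body of volume at least $\frac{(d+1)^d}{d!\,e^d}e^h$. This constant is optimal, and of order $d^{-1/2}$.
Finally, for every absolutely continuous $\mu$, the projected R\'enyi divergences of $n$-fold products grow at the same rate for all orders $q\ge1$. For log-concave $\mu$ and $q>1$, we determine them up to an additive error $\frac12+o(1)$ whenever they are finite.
\end{abstract}

\section{Introduction}

A transport inequality bounds a transport cost by a divergence, and its strength depends on the divergence chosen. With the quadratic cost, the relative entropy gives Talagrand's inequality, while the $\chi^2$ divergence gives a reformulation of the Poincar\'e inequality \cite{Liu}. When only convex test functions are allowed, the relevant costs are the barycentric costs of \cite{GRST}, which are monotone for the convex order.

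Recently, Le Gouic and Tournus \cite{LT} proved that the convex $(q',p')$-Poincar\'e inequality is equivalent to a bound on a barycentric cost by the $\chi^q$ divergence. They observed that, by monotonicity, this divergence can be replaced by its infimum $\tilde\chi^q$ over convex-order minorants, a quantity that they attribute to discussions with Gozlan and Samson.

In this work we ask how $\tilde\chi^q$ depends on $q$. Before projection, H\"older's inequality compares two exponents in one direction, and there is no comparison in the other. We show that the projection removes almost all of the dependence on the exponent in two situations: when the reference measure is log-concave, and when it is a large power of an arbitrary absolutely continuous measure.

\subsection{Convex order and projected divergences}

Let $\Pone=\Pone(\R^d)$ be the set of probability measures with a finite first moment. For $\eta,\nu\in\Pone$ we write $\eta\cx\nu$ if $\int\phi\ud\eta\le\int\phi\ud\nu$ for all convex $\phi$, and we set $B_\nu=\{\eta\in\Pone:\eta\cx\nu\}$. The conjugate exponent of $q$ is $q'$. For probability measures $\mu$ and $\eta=f\mu$, and $1<q\le\infty$, the relative entropy and the R\'enyi divergences are
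\[
D_1(\eta|\mu)=\int f\log f\ud\mu,\qquad D_q(\eta|\mu)=q'\log\|f\|_{L^q(\mu)}.
\]
For finite $q$, let $\chi^q(\eta|\mu)=\int|f-1|^q\ud\mu$. All these quantities are $+\infty$ if $\eta\not\ll\mu$.

\begin{definition}[Projected divergences]
For $\nu\in\Pone$,
\[
\tilde\chi^q(\nu|\mu)=\inf_{\eta\in B_\nu}\chi^q(\eta|\mu),\qquad \tD_q(\nu|\mu)=\inf_{\eta\in B_\nu}D_q(\eta|\mu).
\]
\end{definition}

We omit $(\nu|\mu)$ when there is no ambiguity. The sharp constants are simpler for $\tD_q$, which is non-decreasing in $q$. One returns to $\tilde\chi^q$ through
\begin{equation}\label{eq:dictionary}
1+\tilde\chi^2=e^{\tD_2},\qquad \Big|[\tilde\chi^q]^{1/q}-e^{\tD_q/q'}\Big|\le1\quad(1<q<\infty).
\end{equation}

We write $\mu_A=\mu(\cdot\cap A)/\mu(A)$ for the conditioning of a measure $\mu$ on a set $A$, $|A|$ for the volume of $A$, and $U_A$ for the uniform law on $A$. Conditionings are the measures for which the exponent plays no role, since $D_q(\mu_A|\mu)=-\log\mu(A)$ for all $q$. Our question thus leads to a geometric one: how large can $\mu(A)$ be if $\mu_A\cx\nu$?

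\subsection{Entropy of minorants and reverse H\"older inequalities}

In \cite[Section 3.2]{LT}, the minimizers defining $\tilde\chi^q$ are studied for a fixed finite $q$. For the Lebesgue measure, such problems are dual to shape-constrained density estimation \cite{KM}. In particular, the log-concave projection of a density with entropy $h$ is a convex-order minorant with entropy at least $h$ \cite{DSS}. By the reverse H\"older inequality of Bobkov and Madiman \cite{BM}, its density is at most $e^{d}e^{-h}$. This is the best bound on the density of a minorant that we can extract from the literature. Theorem~\ref{thm:lebesgue} below replaces $e^d$ by the optimal factor, which is of order $\sqrt d$.

Minorants have also been studied with other aims. Courtade \cite{Courtade} bounds the Gaussian relative entropy of a common minorant of several centered measures. Ercan \cite[Section 14]{Ercan} finds minorants of a log-concave law carried by a prescribed set, using, as we do, the log-concavity of the distribution function of a convex test function.

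For restricted classes of test functions, related comparisons are known. Moment-entropy inequalities \cite{LYZ} treat one norm at a time. If the convex order is replaced by equality of barycenters, $\tD_1$ becomes the Cram\'er transform, which is compared with the half-space depth in \cite{BC,Pafis}. On the line, Pinelis \cite{Pin98,Pin99} compared the truncated moments of random variables with log-concave tails. The constants $c_q$ below come from his work, as does the one-dimensional step in Section~\ref{sec:two}.

\subsection{Main results}

A probability measure is called log-concave here if it has a log-concave density on $\R^d$. For $1<q\le\infty$, set
\[
c_q=\Gamma(q'+1)\,(e/q')^{q'},\qquad\text{so that}\qquad c_2=e^2/2,\quad c_\infty=e .
\]

\begin{theorem}[Reverse H\"older inequalities]\label{thm:main}
Let $\mu$ be log-concave and let $\nu\in\Pone$ satisfy $\tD_1(\nu|\mu)<\infty$. Then $\tD_\infty$ is finite, and there is a convex set $K$ with $\mu_K\cx\nu$ and $\mu(K)=e^{-\tD_\infty}$. Moreover,
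\begin{equation}\label{eq:KL}
\tD_\infty-\log(1+\tD_\infty)\le\tD_1,
\end{equation}
and for $1<q<s\le\infty$,
\begin{equation}\label{eq:qs}
\tD_s\le\tD_q+\log\frac{c_q}{c_s}.
\end{equation}
When $\mu$ is the exponential law, each of these inequalities is an equality for suitable measures $\nu$, with arbitrarily large divergences.
\end{theorem}

For $q=2$ and $s=\infty$, the theorem gives
\[
\mu_K\cx\nu,\qquad \mu(K)\ge\frac{2}{e\,(1+\tilde\chi^2(\nu|\mu))}.
\]
No convexity or concentration is required of $\nu$, and the same set $K$ serves for all convex test functions. The analogue for the Lebesgue measure is the following.

\begin{theorem}[Convex bodies below a density]\label{thm:lebesgue}
Let $\nu\in\Pone(\R^d)$ have density $f$ and entropy $h(\nu)=-\int f\log f$. There is a convex body $K$ such that $U_K\cx\nu$ and
\[
|K|=\Big(\int_0^\infty|\{f>t\}|^{1+\frac1d}\ud t\Big)^d\ \ge\ \frac{(d+1)^d}{d!\,e^d}\;e^{h(\nu)} .
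\]
This volume is the largest possible when $f$ is radial and non-increasing. The inequality is an equality when $f$ is proportional to $e^{-|x|}$.
\end{theorem}

The constant is equivalent to $e/\sqrt{2\pi d}$. We then turn to products. Recall that $D_q(\nu\on|\mu\on)=nD_q(\nu|\mu)$, so that the growth rate depends on $q$ before projection.

\begin{theorem}[Tensorization]\label{thm:tensor}
Let $\mu$ be any probability measure on $\R^d$ that is absolutely continuous with respect to the Lebesgue measure, and let $\nu\in\Pone$. For every $1\le q\le\infty$,
\[
\lim_{n\to\infty}\frac1n\tD_q(\nu\on|\mu\on)=\tD_1(\nu|\mu).
\]
In particular, $\frac1n\log\big(1+\tilde\chi^q(\nu\on|\mu\on)\big)\to(q-1)\tD_1(\nu|\mu)$ for $1<q<\infty$.
\end{theorem}

This resembles the asymptotic equipartition property, but no exceptional set is discarded. For log-concave $\mu$, the usual correction of order $\sqrt n$ is absent as well.

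\begin{theorem}[Second order]\label{thm:second}
Let $\mu$ be log-concave, let $\nu\in\Pone$ satisfy $\tD_1(\nu|\mu)<\infty$, and let $\eta^\star=f^\star\mu$ minimize $D_1(\cdot|\mu)$ on $B_\nu$. Then $\sigma^2=\operatorname{Var}_{\eta^\star}(\log f^\star)$ is finite. If $\sigma=0$, then $\tD_q(\nu\on|\mu\on)=n\tD_1(\nu|\mu)$ for all $n$ and $q$. If $\sigma>0$, there is a sequence $\vartheta_n\in[0,\frac12]$, independent of $q$, such that for each $1<q\le\infty$,
\[
\tD_q(\nu\on|\mu\on)=n\tD_1(\nu|\mu)+\tfrac12\log(2\pi\sigma^2n)-\log c_q+\vartheta_n+o(1).
\]
\end{theorem}

Thus the powers of every such pair with $\sigma>0$ are asymptotically extremal in \eqref{eq:qs}.

Section~\ref{sec:order} shows that a minorant with bounded density can be replaced by a conditioning on a convex set. Section~\ref{sec:reverse} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:lebesgue}, and a discussion of polynomial tails. Theorems~\ref{thm:tensor} and~\ref{thm:second} are proved in Section~\ref{sec:tensor}.

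\section{Convex order and conditioning on convex sets}\label{sec:order}

The results of this section do not use log-concavity.

\subsection{Two criteria for domination}

Let $\mathcal C$ be the cone of concave Lipschitz functions that are bounded above. A probability measure $\eta$ belongs to $B_\nu$ if and only if $\int g\ud\eta\ge\int g\ud\nu$ for all $g\in\mathcal C$. Indeed, $g=-|x|$ bounds the first moment, and the other test functions follow by truncation and monotone approximation.

For $g\in\mathcal C$, the map $\eta\mapsto\int g\ud\eta$ is weakly upper semicontinuous. Hence $B_\nu$ is convex and weakly compact. For the same reason, if $\nu_k\to\nu$ in the Wasserstein distance $W_1$ and $\eta_k\in B_{\nu_k}$, then $(\eta_k)$ is tight and its limit points lie in $B_\nu$.

Since $D_q(\cdot|\mu)$ is lower semicontinuous, the infimum defining $\tD_q$ is attained. Intersecting the nested compact sets $\{\eta\in B_\nu:D_q(\eta|\mu)\le A\}$ also shows that
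\begin{equation}\label{eq:limit}
\lim_{q\to\infty}\tD_q=\tD_\infty .
\end{equation}
We freely use that the convex order is preserved by mixtures, products and marginals.

\begin{lemma}[Separation]\label{lem:sep}
Let $\mathcal K\subset\Pone$ be non-empty, convex, weakly compact and disjoint from $B_\nu$. There is $g\in\mathcal C$ with $\sup_{\eta\in\mathcal K}\int g\ud\eta<0<\int g\ud\nu$.
\end{lemma}

\begin{proof}
By compactness, there are $g_1,\dots,g_k\in\mathcal C$ such that no $\eta\in\mathcal K$ satisfies all the inequalities $\int g_i\ud\eta\ge\int g_i\ud\nu$. The set
\[
Y=\Big\{y\in\R^k:\text{ for some }\eta\in\mathcal K,\ y_i\le\int g_i\ud(\eta-\nu)\text{ for all }i\Big\}
\]
is convex and closed, and $0\notin Y$. So $\sup_{y\in Y}\langle\lambda,y\rangle<0$ for some $\lambda\in\R^k$. All $\lambda_i$ are non-negative, because $Y$ is stable under decreasing a coordinate. Take $g=\sum_i\lambda_ig_i$ and add a suitable constant.
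\end{proof}

For $\zeta\in\Pone$, define
\[
\tau(\zeta)=\inf_{|u|=1,\ t\in\R}\int|\langle u,x\rangle-t|\ud\zeta(x).
\]
The functional $\tau$ is concave, $1$-Lipschitz for $W_1$, and positive on absolutely continuous measures. We denote closed balls by $B(x,r)$.

\begin{lemma}[Small supports]\label{lem:ball}
Let $\xi,\zeta\in\Pone$ have the same barycenter $b$. If $\xi$ is carried by $B(b,\tau(\zeta)/4)$, then $\xi\cx\zeta$.
\end{lemma}

\begin{proof}
Take $b=0$ and $r=\tau(\zeta)/4$, so that $\int\langle y,x\rangle_+\ud\zeta\ge2r|y|$ for all $y$. Let $\phi$ be convex. After subtracting an affine function, $\phi\ge\phi(0)=0$. Let $x_0$ maximize $\phi$ on $B(0,r)$, and let $y$ be a subgradient at $x_0$. Then $\phi(x_0)\le\langle y,x_0\rangle\le r|y|$ and $\phi(x)\ge(\langle y,x\rangle-r|y|)_+$. Therefore $\int\phi\ud\zeta\ge r|y|\ge\phi(x_0)\ge\int\phi\ud\xi$.
\end{proof}

\subsection{Minimizers for $q=\infty$}

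The next proof uses local replacements of mass, as in \cite[Section 3.2]{LT}.

\begin{proposition}\label{prop:flat}
Let $\mu$ be a locally finite, absolutely continuous measure, and let $v>0$. If $B_\nu$ contains a measure $\eta\le\mu/v$, then there is an open convex set $K$ with $\mu(K)=v$ and $\mu_K\cx\nu$.
\end{proposition}

\begin{proof}
Let $\psi(x)=\sqrt{1+|x|^2}$, and let $\eta$ minimize $\int\psi\ud\eta$ on the compact set $\mathcal M=\{\eta\in B_\nu:\eta\le\mu/v\}$. Let $K$ be the interior of the closed convex hull of the support of $\eta$. The boundary of a convex set is Lebesgue null, so $\eta(K)=1$. It suffices to show that $\omega=\mu/v-\eta$ vanishes on $K$.

The barycenters of the probability measures with bounded density with respect to $\eta$ form a convex set, whose closure contains the support of $\eta$. This set therefore contains $K$.

Suppose that some $z\in K$ lies in the support of $\omega$. Let $\xi_r=\omega_{B(z,r)}$, with barycenter $z_r$, and let $b$ be the barycenter of $\eta$. Fix $\beta\in(0,1)$ with $(z-\beta b)/(1-\beta)\in K$. For small $r$, the point $(z_r-\beta b)/(1-\beta)$ is in $K$, so it is the barycenter of some $\zeta_r'$ with bounded density with respect to $\eta$. Then $\zeta_r=\beta\eta+(1-\beta)\zeta'_r$ has barycenter $z_r$, and $\tau(\zeta_r)\ge\beta\tau(\eta)>0$.

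If moreover $8r\le\beta\tau(\eta)$, Lemma~\ref{lem:ball} gives $\xi_r\cx\zeta_r$. These two measures differ, since $\tau(\xi_r)\le r$. By Strassen's theorem \cite{Strassen} they are the marginals of a martingale, so the strict convexity of $\psi$ gives $\int\psi\ud\xi_r<\int\psi\ud\zeta_r$. For small $\eps>0$, the measure $\eta+\eps(\xi_r-\zeta_r)$ belongs to $\mathcal M$, contradicting minimality.
\end{proof}

\section{Reverse H\"older inequalities}\label{sec:reverse}

We first bound $\tD_\infty$ in terms of the level sets of a density. This gives \eqref{eq:KL} and Theorem~\ref{thm:lebesgue}. We then prove \eqref{eq:qs} by duality.

\subsection{Finite entropy implies a bounded minorant}

Set $w_\kappa(u)=(1-u^\kappa)/\kappa$ for $\kappa\neq0$, and $w_0(u)=-\log u$. We say that $\mu$ is \emph{$\kappa$-concave} if
\[
w_\kappa\big(\mu((1-\lambda)A_0+\lambda A_1)\big)\le(1-\lambda)w_\kappa(\mu(A_0))+\lambda w_\kappa(\mu(A_1))
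\]
for all $\lambda\in(0,1)$ and all open convex sets $A_0,A_1$ of positive measure. Log-concave measures are $0$-concave, and uniform laws on convex bodies are $\frac1d$-concave \cite{Prekopa,Borell}.

\begin{theorem}[Level sets]\label{thm:level}
Let $\mu\in\Pone$ be absolutely continuous and $\kappa$-concave. Let $\nu=f\mu\in\Pone$ and $m(t)=\mu(f>t)$. Assume that the following integral is finite, and define $v\in(0,1]$ by
\[
w_\kappa(v)=\int_{\{t>0:\,m(t)>0\}} w_\kappa(m(t))\,m(t)\ud t .
\]
Then there is a convex set $K$ with $\mu(K)=v$ and $\mu_K\cx\nu$.
\end{theorem}

\begin{proof}
Let $g\in\mathcal C$, and let $g^\downarrow(u)=\sup\{t:\mu(g>t)>u\}$, $0<u<1$, be its decreasing rearrangement. Since
\[
(1-\lambda)\{g>t_0\}+\lambda\{g>t_1\}\subset\{g>(1-\lambda)t_0+\lambda t_1\},
\]
the $\kappa$-concavity of $\mu$ shows that $g^\downarrow(u)$ is a concave function of $w_\kappa(u)$. For $0<u\le1$, let $\mathcal K_u$ be the set of probability measures $\eta\le\mu/u$. The integral of $g$ over $\mathcal K_u$ is maximized by placing the mass where $g$ is largest, so
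\[
M(u):=\max_{\eta\in\mathcal K_u}\int g\ud\eta=\int_0^1g^\downarrow(yu)\ud y .
\]
As $w_\kappa(yu)=w_\kappa(y)+y^\kappa w_\kappa(u)$, the function $M(u)$ is also concave in $w_\kappa(u)$.

Now $m$ is a probability density on $(0,\infty)$, and $\nu=\int\mu_{\{f>t\}}\,m(t)\ud t$. Jensen's inequality gives
\[
\int g\ud\nu\le\int M(m(t))\,m(t)\ud t\le M(v).
\]
This holds for all $g\in\mathcal C$, so $\mathcal K_v$ meets $B_\nu$ by Lemma~\ref{lem:sep}. Proposition~\ref{prop:flat} concludes the proof.
\end{proof}

For log-concave $\mu$, we obtain
\begin{equation}\label{eq:CS}
\tD_\infty(\nu|\mu)\le L(\eta|\mu):=-\int_0^\infty\mu(f>t)\log\mu(f>t)\ud t\qquad\text{for all }\eta=f\mu\in B_\nu .
\end{equation}

\begin{remark}
The functional $L$ is the channel simulation divergence of Goc and Flamich \cite{GF}. They introduced it for a coding problem and showed that it exceeds $D_1$ by at most a logarithmic term. We rederive such a bound below in the form we need. Theorem~\ref{thm:level} is also related to two facts about Wasserstein barycenters: they are dominated by the corresponding mixtures \cite[Section 3.2]{LT}, and internal energies are convex along them \cite{AC}.
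\end{remark}

We will use the identity $\int_0^\infty\Phi(m(t))\ud t=\int f^\downarrow(u)\Phi'(u)\ud u$ for $\Phi(u)=-u\log u$ and for $\Phi(u)=u^{1+\kappa}$, $\kappa>-1$. It follows from Fubini's theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}: existence of $K$ and inequality \eqref{eq:KL}]
Let $\eta=f\mu$ attain $\tD_1$, and let $L=L(\eta|\mu)$. Then $L+1=\int_0^1f^\downarrow(u)\log\frac1u\ud u$. For $0\le\lambda<1$, the Gibbs variational principle on $(0,1)$ gives
\[
\lambda(L+1)\le\tD_1+\log\int_0^1u^{-\lambda}\ud u=\tD_1-\log(1-\lambda).
\]
Thus $L$ is finite, and the choice $\lambda=L/(L+1)$ gives $L-\log(1+L)\le\tD_1$. Since $x-\log(1+x)$ increases on $[0,\infty)$, \eqref{eq:CS} implies \eqref{eq:KL}. The set $K$ is given by Proposition~\ref{prop:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lebesgue}]
Here $f^\downarrow$ is the rearrangement on $(0,\infty)$ for the Lebesgue measure. The volume in the statement is
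\[
V=\Big(\frac{d+1}d\,Q\Big)^d,\qquad Q=\int_0^\infty f^\downarrow(u)u^{1/d}\ud u\le|B(0,1)|^{1/d}\int|x|\ud\nu<\infty,
\]
where we used the Hardy--Littlewood inequality.

Apply Theorem~\ref{thm:level} to $\nu_k=\nu_{B(0,k)}$ and $\mu=U_{B(0,k)}$, with $\kappa=1/d$. This yields $\eta_k\cx\nu_k$ with Lebesgue density at most $1/V_k$, where
\[
V_k^{1/d}=\frac1{\nu(B(0,k))}\int_0^\infty|\{f>t\}\cap B(0,k)|^{1+\frac1d}\ud t\longrightarrow V^{1/d}.
\]
A limit point of $(\eta_k)$ lies in $B_\nu$ and has density at most $1/V$. Proposition~\ref{prop:flat} gives an open convex set $K$ of volume $V$ with $U_K\cx\nu$. Such a set is bounded, so its closure is a convex body.

For $\lambda>0$, the Gibbs principle gives
\[
h(\nu)\le\lambda Q+\log\int_0^\infty e^{-\lambda u^{1/d}}\ud u=\lambda Q+\log(d!\,\lambda^{-d}).
\]
The choice $\lambda=d/Q$ is the stated lower bound on $V$. It is an equality when $f\propto e^{-|x|}$.

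Finally, if $f$ is radial and non-increasing, the Hardy--Littlewood inequality above is an equality. Any $K$ with $U_K\cx\nu$ then satisfies
\[
\frac d{d+1}|K|^{1/d}\le|B(0,1)|^{1/d}\int|x|\ud U_K\le Q,
\]
that is, $|K|\le V$.
\end{proof}

\subsection{Comparison of two exponents}\label{sec:two}

Set $e_1(t)=e^t$, and $e_q(t)=(1+t/q')_+^{q'}$ for $1<q\le\infty$. Then $c_q=\int_\R e_q(t)e^{-t}\ud t$, which is non-increasing in $q$. For any probability measure $\eta$ and any $\eta$-integrable function $g$,
\begin{equation}\label{eq:weak}
\int g\ud\eta\ge0\quad\Longrightarrow\quad\int e_q(g)\ud\mu\ge e^{-D_q(\eta|\mu)}.
\end{equation}
For $q>1$, this is H\"older's inequality applied to $1\le\int(1+g/q')_+\ud\eta$. For $q=1$, it is the Gibbs principle. In particular,
\begin{equation}\label{eq:weak2}
\int e_q(g)\ud\mu\ge e^{-\tD_q(\nu|\mu)}\qquad\text{if $g$ is concave and Lipschitz and }\int g\ud\nu\ge0 .
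\end{equation}
The next lemma provides almost optimal functions $g$.

\begin{lemma}\label{lem:dual}
Let $\mu$ be log-concave, $\tD_1<\infty$, $1\le q<\infty$ and $0\le A<\tD_q$. There is $g\in\mathcal C$ such that
\[
\int g\ud\nu>0\qquad\text{and}\qquad Z:=\int e_q(g)\ud\mu=\int e_q'(g)\ud\mu<e^{-A}.
\]
\end{lemma}

\begin{proof}
The set $\mathcal K=\{\eta:D_q(\eta|\mu)\le A\}$ is convex and weakly compact, contains $\mu$, and is disjoint from $B_\nu$. It lies in $\Pone$ because $\mu$ has an exponential moment. Let $g_0$ be given by Lemma~\ref{lem:sep}. Some $\eta\in B_\nu$ satisfies $\eta\ll\mu$, and $\int g_0\ud\eta>0$. Hence $\mu(g_0>0)>0$.

The $C^1$ function $\lambda\mapsto\int e_q(\lambda g_0)\ud\mu$ on $[0,\infty)$ therefore tends to infinity. Its derivative at $0$ is $\int g_0\ud\mu<0$, so it has a minimum at some $\lambda>0$. For $g=\lambda g_0$ we get $\int g\,e_q'(g)\ud\mu=0$. Since $e_q(t)=(1+t/q')e'_q(t)$, the two expressions for $Z$ agree.

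The probability measure $\eta_g=Z^{-1}e_q'(g)\mu$ satisfies $\int g\ud\eta_g=0$, so $\eta_g\notin\mathcal K$. Moreover $D_q(\eta_g|\mu)=-\log Z$. This is immediate for $q=1$, and follows from $(e_q')^q=e_q$ for $q>1$. Thus $-\log Z>A$.
\end{proof}

For such a function $g$ and $a>0$, define
\[
G_a(t)=\frac1{\Gamma(a+1)}\int(g-t)_+^a\ud\mu .
\]
For every $1<p\le\infty$ and $a>b>0$, the definitions and the Beta integral give
\begin{equation}\label{eq:frac}
\int e_p(g)\ud\mu=c_p\,e^{-p'}G_{p'}(-p'),\qquad G_a(t)=\int_0^\infty\frac{y^{a-b-1}}{\Gamma(a-b)}\,G_b(t+y)\ud y .
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $1<q<\infty$, and let $g$ and $Z$ be as in Lemma~\ref{lem:dual}. The function $\Psi(t)=c_qZ^{-1}e^tG_{q'}(t)$ is log-concave, and $\Psi\le\Psi(-q')=1$.
\end{lemma}

\begin{proof}
The function $(g(x)-t)_+^{q'}$ is log-concave in $(x,t)$, and marginals of log-concave functions are log-concave \cite{Prekopa}. So $\Psi$ is log-concave. By \eqref{eq:frac}, $\Psi(-q')=1$. The equality of the two expressions for $Z$ reads $G_{q'}(-q')=-G_{q'}'(-q')$, that is, $\Psi'(-q')=0$.
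\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: inequality \eqref{eq:qs} and equality cases]
By \eqref{eq:limit} we may assume that $s<\infty$. Since $c_q\ge c_s$, we may also assume that $\tD_s>0$. Take $0\le A<\tD_s$, and apply Lemmas~\ref{lem:dual} and~\ref{lem:tangent} with the exponent $s$. They give $G_{s'}(t)\le Zc_s^{-1}e^{-t}$ for all $t$. As $q'>s'$, the second identity in \eqref{eq:frac} gives the same bound for $G_{q'}$. Hence
\[
e^{-\tD_q}\le\int e_q(g)\ud\mu=c_qe^{-q'}G_{q'}(-q')\le\frac{c_q}{c_s}Z\le\frac{c_q}{c_s}e^{-A}.
\]
Letting $A\uparrow\tD_s$ proves \eqref{eq:qs}.

Now let $\mu=e^{-x}\mathbf 1_{x>0}\ud x$. If $\nu$ has mean $\ell$, then \eqref{eq:weak2} with $g(x)=x-\ell$ gives
\begin{equation}\label{eq:mean}
\tD_s(\nu|\mu)\ge\ell-\log c_s\qquad(1<s\le\infty).
\end{equation}
If $\nu$ is exponential with mean $\ell\ge1$, then $\tD_1\le D_1(\nu|\mu)=\ell-1-\log\ell$ and $\tD_\infty\ge\ell-1$. This forces equality in \eqref{eq:KL}.

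If $\ell\ge q'$ and $\nu$ is the Gamma law of shape $q'$ translated by $\ell-q'$, then $\nu$ has mean $\ell$ and $D_q(\nu|\mu)=\ell-\log c_q$. Together with \eqref{eq:mean}, this forces equality in \eqref{eq:qs}.
\end{proof}

\subsection{The role of the tails}

For measures with polynomial tails, such as those of \cite[Section 4]{LT}, the comparison survives in a restricted range of exponents.

\begin{proposition}
Let $r>1$ and $1<q<\infty$. If $\mu\in\Pone$ is absolutely continuous and $(-\frac1r)$-concave, and $q'<r$, then for all $\nu\in\Pone$,
\[
\tD_\infty\le\tD_q+r\log\big(1+(1-q'/r)^{-1/q'}\big).
\]
If $q'\ge r$ and $\mu$ is the $(-\frac1r)$-concave law $rx^{-r-1}\mathbf 1_{x>1}\ud x$, there is a sequence of measures $\nu$ along which $\tD_q$ is bounded and $\tD_\infty\to\infty$.
\end{proposition}

\begin{proof}
Let $q'<r$. We may assume that $\tD_q$ is finite and attained at $f\mu$. Set $u_0=e^{-\tD_q}$. By H\"older's inequality on $(0,u_0)$, and the bound $u^{-1/r}\le u_0^{-1/r}$ on $(u_0,1)$,
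\[
\int_0^\infty m(t)^{1-1/r}\ud t\le\int_0^1f^\downarrow(u)u^{-1/r}\ud u\le u_0^{-1/r}\big((1-q'/r)^{-1/q'}+1\big).
\]
The left-hand side is $v^{-1/r}$ in Theorem~\ref{thm:level}, which proves the first claim.

In the second case, $x\notin L^{q'}(\mu)$. So there are bounded functions $f_k\ge0$ with $\|f_k\|_{L^q(\mu)}\le1$ and $\int xf_k\ud\mu\to\infty$. The probability measures $\nu_k\propto(1+f_k)\mu$ have bounded $D_q$, while $e^{\tD_\infty(\nu_k|\mu)}\ge\int x\ud\nu_k/\int x\ud\mu\to\infty$.
\end{proof}

\section{Tensorization}\label{sec:tensor}

\subsection{Absolutely continuous measures}

To prove Theorem~\ref{thm:tensor}, we cut a minorant of $\nu$ into pieces of almost constant density. As in the method of types \cite{CK}, we then prescribe how many coordinates fall in each piece. This can be done within the convex order, at the price of a small perturbation of each piece. The following lemma absorbs the perturbation. We write $\|\omega\|_*=\int(1+|x|)\ud|\omega|$ for a signed measure $\omega$.

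\begin{lemma}[Absorption]\label{lem:absorb}
Let $\mu$ be an absolutely continuous probability measure, let $\theta\in\Pone$ satisfy $\theta\ll\mu$, and let $\eps>0$. There is $\delta>0$ with the following property. If $\theta'\in\Pone$ and a measure $0\le\omega\le\theta'$ satisfy $\|\theta-\omega\|_*+\|\theta'-\omega\|_*\le\delta$, then there is $\theta''\cx\theta'$ with $\theta''\le\omega+\eps\mu$.
\end{lemma}

\begin{proof}
Choose a set $E$ with $|E|>0$ on which the Lebesgue densities of $\theta$ and $\mu$ are bounded below by a positive constant. Let $z$ be a density point of $E$. The set $S=E\cap(2z-E)\cap B(z,1)$ is symmetric about $z$, and has positive volume in every ball centered at $z$. Put $r=\tau(U_S)/16$ and $S'=S\cap B(z,r)$. The measure $U_{S'}$ has barycenter $z$ and an invertible covariance matrix $\Sigma$, and $U_{S'}\le C\mu$ for some $C$. Choose $\alpha>0$ with $4\alpha C\le\eps$ and $\alpha U_S\le\theta$. Write $\alpha U_S=\gamma\theta$, where $\gamma$ is a Borel function with values in $[0,1]$.

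Let $\zeta=\gamma\omega+\theta'-\omega$, so that $\theta'=(1-\gamma)\omega+\zeta$ and $\|\zeta-\alpha U_S\|_*\le\delta$. Let $\alpha'$ be the mass of $\zeta$. If $\delta$ is small enough, then $0<\alpha'\le2\alpha$, and the measure $\zeta/\alpha'$ and its barycenter $b$ satisfy
\[
\tau(\zeta/\alpha')\ge8r,\qquad|b-z|\le r,\qquad|\Sigma^{-1}(b-z)|\le1/r .
\]
Then $\xi=\big(1+\langle\Sigma^{-1}(b-z),x-z\rangle\big)U_{S'}$ is a probability measure with barycenter $b$. It is carried by $B(b,2r)$ and satisfies $\xi\le2C\mu$. By Lemma~\ref{lem:ball}, $\xi\cx\zeta/\alpha'$. We take $\theta''=(1-\gamma)\omega+\alpha'\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
If $\rho\cx\nu\on$, its marginals $\rho_i$ lie in $B_\nu$. Hence
\begin{equation}\label{eq:super}
D_q(\rho|\mu\on)\ge D_1(\rho|\mu\on)\ge\sum_iD_1(\rho_i|\mu)\ge n\tD_1(\nu|\mu).
\end{equation}
In particular, $\tD_1(\nu\on|\mu\on)=n\tD_1(\nu|\mu)$. It remains to show that, for every $\eta=f\mu\in B_\nu$ of finite relative entropy,
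\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\frac1n\tD_\infty(\nu\on|\mu\on)\le D_1(\eta|\mu).
\end{equation}

\textbf{Reduction to bounded densities.}
Let $0<\eps<1$. Apply Lemma~\ref{lem:absorb} with $\theta=\theta'=\eta$ and $\omega=\min(f,N)\mu$, for $N$ large. We obtain $f_\eps\mu\in B_\nu$ with $f_\eps$ bounded and $f_\eps\le f+\eps$. Since both densities have integral $1$, we have $\|f_\eps-f\|_{L^1(\mu)}\le2\eps$. By dominated convergence, $D_1(f_\eps\mu|\mu)\to D_1(\eta|\mu)$ as $\eps\to0$. We may thus assume that $f$ is bounded.

\textbf{Prescribing the type.}
Fix $\eps>0$. Let $A_1,\dots,A_k$ be those of the sets $\{(l-1)\eps<f\le l\eps\}$, $l\ge1$, that have positive measure. Set $p_j=\eta(A_j)$, $\theta_j=\eta_{A_j}$ and $M_j=\sup_{A_j}f$, and let $b_j$ be the barycenter of $\theta_j$. Choose integers $n_j$ with sum $n$ such that $n_j/n\to p_j$. Let $\mathcal W_n\subset\{1,\dots,k\}^n$ be the set of words in which each letter $j$ occurs $n_j$ times. By Stirling's formula, $\#\mathcal W_n=e^{o(n)}\prod_jp_j^{-n_j}$.

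Let $I$ be a word with independent letters of law $(p_j)$. Given $I$, choose $J$ uniformly among the words of $\mathcal W_n$ closest to $I$ in Hamming distance. If $j$ occurs $N_j$ times in $I$, this distance is $\sum_j(N_j-n_j)_+$, whose expectation is $o(n)$.

The law of $(I,J)$ is invariant under simultaneous permutations of the coordinates. For each $j$, permutations act transitively on the pairs $(i,w)$ with $w\in\mathcal W_n$ and $w_i=j$. Hence $J$ is uniform on $\mathcal W_n$, and
\[
\mathbb P(I_i=l\mid J)=\pi_n(J_i,l)
\]
for some stochastic matrix $\pi_n$. The expected Hamming distance equals $\sum_jn_j(1-\pi_n(j,j))$, so $\pi_n(j,j)\to1$ for every $j$.

\textbf{A minorant of the product.}
Given $(I,J)$, draw $Y_i\sim\theta_{J_i}$ and $Y_i'\sim\theta_{I_i}$, all independently. Set $X_i=Y_i$ if $I_i=J_i$, and $X_i=Y'_i$ otherwise. Then $X\sim\eta\on$. Given $J$, the vector $Y$ is independent of $(I,Y')$, so
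\[
\E[X_i\mid J,Y]=T_{n,J_i}(Y_i),\qquad T_{n,j}(y)=\pi_n(j,j)\,y+\sum_{l\ne j}\pi_n(j,l)\,b_l .
\]
Let $\theta'_{n,j}$ be the image of $\theta_j$ under $T_{n,j}$. By Jensen's inequality,
\[
\frac1{\#\mathcal W_n}\sum_{w\in\mathcal W_n}\bigotimes_{i=1}^n\theta'_{n,w_i}\cx\eta\on\cx\nu\on .
\]

\textbf{Bounding the density.}
The affine maps $T_{n,j}$ tend to the identity, and $\theta_j\in\Pone$ has a Lebesgue density. Approximating this density by continuous compactly supported functions shows that $\|\theta'_{n,j}-\theta_j\|_*\to0$. Fix $\eps'>0$. For large $n$, Lemma~\ref{lem:absorb} with $\omega=\theta_j\wedge\theta'_{n,j}$ gives measures
\[
\theta''_{n,j}\cx\theta'_{n,j}\qquad\text{with}\qquad\theta''_{n,j}\le\frac{M_j}{p_j}(\mathbf 1_{A_j}+\eps')\,\mu .
\]
Replace $\theta'$ by $\theta''$ in the mixture above. We obtain a minorant of $\nu\on$ whose density with respect to $\mu\on$ is at most
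\[
\frac{\prod_j(M_j/p_j)^{n_j}}{\#\mathcal W_n}\sum_{w\in\{1,\dots,k\}^n}\prod_{i=1}^n\big(\mathbf 1_{A_{w_i}}(x_i)+\eps'\big)\le e^{o(n)}(1+k\eps')^n\prod_jM_j^{n_j}.
\]
Let $n\to\infty$, and then $\eps'\to0$. The left-hand side of \eqref{eq:goal} is at most
\[
\sum_jp_j\log M_j\le\int\log(f+\eps)\ud\eta\le D_1(\eta|\mu)+\eps .
\]
This proves \eqref{eq:goal}. The statement on $\tilde\chi^q$ follows from \eqref{eq:dictionary}.
\end{proof}

\begin{remark}
Absolute continuity cannot simply be dropped, as the example of the sphere from \cite[Section 3.2]{LT} shows. Let $\mu$ and $\nu$ be carried by the unit sphere. If $\rho\cx\nu\on$ and $\rho\ll\mu\on$, then $\rho$ and $\nu\on$ have the same second moment, so $\rho=\nu\on$ by Strassen's theorem. Thus $\tD_q(\nu\on|\mu\on)=nD_q(\nu|\mu)$.
\end{remark}

\subsection{Log-concave measures}

Theorem~\ref{thm:second} rests on two facts. The first does not involve products. It says that \eqref{eq:qs} is almost an equality whenever $\tD_\infty-\tD_1$ is large.

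\begin{proposition}\label{prop:rigid}
Let $(\mu_k,\nu_k)$ be pairs as in Theorem~\ref{thm:main}, in arbitrary dimensions, along which $\tD_\infty-\tD_1\to\infty$. Then $\tD_\infty-\tD_q\to\log(c_q/e)$ for every $1<q<\infty$.
\end{proposition}

\begin{proof}
The upper bound is \eqref{eq:qs}, which also shows that $\tD_q-\tD_1\to\infty$. For large $k$, apply Lemmas~\ref{lem:dual} and~\ref{lem:tangent} with $A=\tD_q-1/k$. Denote the resulting objects by $g_k$, $Z_k$, $G_{a,k}$ and $\Psi_k$. For each $\eps>-1$, Fubini's theorem and \eqref{eq:weak2} give
\begin{equation}\label{eq:wide}
\int_\R e^{\eps t}\Psi_k(t)\ud t=\frac{c_q\int e^{(1+\eps)g_k}\ud\mu_k}{(1+\eps)^{q'+1}Z_k}\ge\frac{c_q\,e^{\tD_q-\tD_1-1/k}}{(1+\eps)^{q'+1}}\longrightarrow\infty .
\end{equation}

We claim that $\Psi_k\to1$ pointwise. Suppose that $\Psi_k(t_0)\le1-\delta$ along a subsequence, with $t_0>-q'$. Since $\Psi_k$ is log-concave and $\Psi_k(-q')=1$, there is $\eps\in(0,1)$, independent of $k$, such that $\Psi_k(t)\le e^{-2\eps(t-t_0)}$ for $t\ge t_0$. As $\Psi_k\le1$ everywhere, this contradicts \eqref{eq:wide}. The case $t_0<-q'$ is symmetric, with $-\eps$ in place of $\eps$ in \eqref{eq:wide}.

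Set $H_{a,k}=c_qZ_k^{-1}G_{a,k}$. We have shown that $H_{q',k}(t)\le e^{-t}$ and $H_{q',k}(t)\to e^{-t}$. By \eqref{eq:frac} and dominated convergence, $H_{j,k}(t)\to e^{-t}$ for every integer $j>q'$. For $j\ge2$, the function $H_{j,k}$ is convex with derivative $-H_{j-1,k}$. When convex functions converge pointwise to a differentiable limit, their derivatives converge too. By descending induction, $H_{1,k}(t)\to e^{-t}$. Finally, \eqref{eq:weak2} gives
\[
e^{-\tD_\infty}\le G_{1,k}(-1)=(e+o(1))\frac{Z_k}{c_q}\le(e+o(1))\frac{e^{-\tD_q}}{c_q}.\qedhere
\]
\end{proof}

The second fact is the counterpart, for the relative entropy, of the concavity condition on minimizers in \cite[Section 3.2]{LT}.

\begin{lemma}\label{lem:star}
In the setting of Theorem~\ref{thm:second}, $f^\star=e^\varphi\mathbf 1_\Omega$ $\mu$-almost everywhere, where $\Omega$ is open and convex and $\varphi:\Omega\to\R$ is concave. Under $\eta^\star$, the variable $\varphi$ has finite variance, and the support of its law is an interval.
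\end{lemma}

\begin{proof}
If $\tD_1=0$, then $f^\star=1$. Otherwise, apply Lemma~\ref{lem:dual} with $q=1$ and $A_k\uparrow\tD_1$. Since $\int g_k\ud\eta^\star\ge\int g_k\ud\nu>0$,
\[
D_1\big(\eta^\star\,\big|\,Z_k^{-1}e^{g_k}\mu\big)=\tD_1-\int g_k\ud\eta^\star+\log Z_k\le\tD_1-A_k\to0 .
\]
By Pinsker's inequality, a subsequence of $Z_k^{-1}e^{g_k}$ converges to $f^\star$ $\mu$-almost everywhere. Along it, $\varphi=\liminf(g_k-\log Z_k)$ is an extended-valued concave function, finite on a set of positive volume. It is therefore finite on the interior $\Omega$ of the convex set $\{\varphi>-\infty\}$. This gives the stated form of $f^\star$.

The measure $\eta^\star$ is thus log-concave. As $\varphi$ lies below an affine function, $\varphi_+\in L^2(\eta^\star)$. Also $\varphi_-\in L^2(\eta^\star)$, because $t^2e^t$ is bounded for $t\le0$. Lastly, $\eta^\star$ is carried by an open convex set on which its density is positive and $\varphi$ is continuous. The image of this set under $\varphi$ is an interval, whose closure is the support of the law of $\varphi$.
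\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Write $D=\tD_1(\nu|\mu)$ and $\Delta_n=\tD_\infty(\nu\on|\mu\on)-nD$. If $\sigma=0$, then $\eta^\star=\mu_\Omega$ and $D_\infty((\eta^\star)\on|\mu\on)=nD$. We conclude by \eqref{eq:super}. Assume now that $\sigma>0$, and set $S_n(x)=\sum_i\log f^\star(x_i)-nD$. Expectations are taken under $(\eta^\star)\on$, so $S_n$ is centered with variance $n\sigma^2$.

\textbf{Upper bound.}
We use an identity from \cite[Lemma IV.1]{FSW}. Let $U$ be uniform on $(0,1)$ and independent of $S_n$. The variable $T=Ue^{S_n+nD}$ has density $t\mapsto\mu\on\big((f^\star)\on>t\big)$. Hence
\[
L\big((\eta^\star)\on|\mu\on\big)=h(T)=\E\log T+h(\log T)\le nD-1+\tfrac12\log\big(2\pi e(n\sigma^2+1)\big),
\]
because Gaussian laws maximize entropy for a given variance. By \eqref{eq:CS},
\[
\Delta_n\le\tfrac12\log(2\pi\sigma^2n)-\tfrac12+o(1).
\]

\textbf{Lower bound.}
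Since $B_\nu$ is convex, Csisz\'ar's inequality \cite[Theorem 2.2]{Csiszar} gives $D_1(\eta|\mu)\ge D_1(\eta|\eta^\star)+D$ for all $\eta\in B_\nu$. If $D_1(\eta|\mu)$ is finite, it follows that $\log f^\star\in L^1(\eta)$ and $\int\log f^\star\ud\eta\ge D$. Apply this to the marginals of a measure $\rho$ attaining $\tD_\infty(\nu\on|\mu\on)$. We get $\int S_n\ud\rho\ge0$, and \eqref{eq:weak} yields
\[
e^{-\Delta_n}\le e^{nD}\int(1+S_n)_+\ud\mu\on=\E\big[(1+S_n)_+e^{-S_n}\big].
\]
By Lemma~\ref{lem:star}, the summands of $S_n$ are non-lattice. Stone's local limit theorem \cite{Stone} states that, for each $\delta>0$ and uniformly in $t$,
\[
\sigma\sqrt{2\pi n}\;\mathbb P(t<S_n\le t+\delta)=\delta e^{-t^2/(2n\sigma^2)}+o(1).
\]
We bound $(1+t)_+e^{-t}$ from above by summable step functions of mesh $\delta$, and let $\delta\to0$. This gives
\[
\limsup_{n\to\infty}\sigma\sqrt{2\pi n}\;e^{-\Delta_n}\le\int_\R(1+t)_+e^{-t}\ud t=e .
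\]
Thus $\Delta_n\ge\frac12\log(2\pi\sigma^2n)-1-o(1)$.

Since $\log c_\infty=1$, the two bounds prove the theorem for $q=\infty$. They also show that $\Delta_n\to\infty$. Proposition~\ref{prop:rigid} then gives the result for $1<q<\infty$, with the same sequence $\vartheta_n$.
\end{proof}

\section{Conclusion}

For a log-concave reference measure, the projected R\'enyi divergences of any two orders $q,s>1$ agree up to an optimal additive constant. They all describe the size of the largest convex set $K$ such that $\mu_K\cx\nu$, and the projected relative entropy does so up to a logarithmic term. For large products, the growth rate is independent of the order under absolute continuity alone.

Two questions remain open. We have not determined whether the bounded sequence $\vartheta_n$ of Theorem~\ref{thm:second} converges. We also do not know under which conditions the correction $\frac12\log n$ persists when $\mu$ is not log-concave.

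\end{document}
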